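# How Many Updates Can Initialization Selection Save under Logistic Loss at Infinite Width?

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among several initializations pays only if the winner's lead exceeds the updates spent on the choice. We measure this lead in expected training loss for two-hidden-layer ReLU networks trained by full-batch gradient descent on fixed data, letting first the width and then the budget $b$ grow. Under squared loss with strictly contracting dynamics, no rule that selects among $M\ge2$ candidates saves more than $O(\log M)$ updates, whatever the budget. Under logistic loss this ceiling can fail. Assume distinct inputs, a stable learning rate, and a nondegenerate hard-margin support vector machine for the limiting neural tangent kernel (NTK). The support vector solution determines an exponent $\rho>0$. For fixed $M\ge2$, the largest possible saving has order $b^{1-\rho}$ if $\rho<1$, has order $\log b$ if $\rho=1$, and is bounded if $\rho>1$. NTK prediction attains it. For orthonormal inputs from two classes, with at least three examples and bias standard deviation at least $1/2$, the saving is unbounded exactly when the minority class holds less than a quarter of the data. We also construct three points on a line for which choosing the lowest initial loss from a large pool is worse than choosing at random, by order $b^{1-\rho}$ updates. Trials of any fixed length fail in the same way.

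## 1 Introduction

A good initialization gives training a head start. Finding one takes computation, so the head start should be expressed in the same unit as its price: gradient updates. We ask how many updates any selection rule can save, and whether that number grows with the training budget.

Anonymous (2027) studies this tradeoff for squared loss. That paper scores candidates with a frozen neural tangent kernel (NTK) and characterizes when the score improves on initial loss at a common horizon. For zero labels and two error-decay rates, it also gives a sufficient condition for the improvement to cover a fixed number of lost updates. We first show that little more is possible in that setting. At long horizons the condition is also necessary, apart from a boundary case. Moreover, under strict contraction the saving over a random initialization is bounded independently of the budget.

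We then keep the network, the initialization distribution, and the optimizer, and change the loss to the logistic loss. Here one might expect selection to matter even less. Every initialization converges in direction to the same maximum-margin classifier (Soudry et al., 2018), and all have the same leading loss term, of order $1/t$. However, one update reduces the loss by only order $1/t^2$. A lower-order difference between candidates can therefore be worth many updates.

The relevant difference has an unexpected sign. Under squared loss, the best candidate at a long horizon has the smallest component in the slowest direction. Under logistic loss, whenever the saving is unbounded, the best candidate is the one whose rescaled gradient weights stay *furthest* from optimal for the dual support vector machine (SVM) problem. A rule that rewards a good initial fit can thus select systematically slow candidates.

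Our contributions, all for fixed data in the infinite-width limit, are:

1. Under squared loss with strict contraction, we prove a budget-independent ceiling on the updates saved by any selection rule.
2. Under logistic loss, with a stable learning rate and a nondegenerate SVM, we determine the largest overhead that selection can repay. We give its exact order in the budget, its leading coefficient in the unbounded regimes, and its growth with pool size.
3. We realize the bounded and polynomial regimes with the ReLU model. One family has a threshold at a minority fraction of $1/4$. In another, initial-loss selection and fixed-length trials on large pools lose polynomially many updates to random selection, even when they cost nothing.

Section 2 sets up the comparison, and Sections 3–4 state the limit results. Section 5 gives the examples, Section 6 discusses earlier work, and Section 7 concludes. Proofs are in the supplement.

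## 2 Model, selection rules, and break-even overhead

Fix distinct inputs $x_1,\dots,x_n\in\mathbb R^d$ and put $v_i=(x_i,1)$. We use the network of Anonymous (2027),

$$f_i=(2w)^{-1/2}\,\mathbf a^\top\operatorname{ReLU}\big(w^{-1/2}V\operatorname{ReLU}(Wv_i)+\mathbf c\big),\qquad F=(f_i)_{i=1}^n,$$

with hidden widths $w$ and $2w$. The entries of $W,V,\mathbf a,\mathbf c$ are independent centered Gaussians with variances $2/(d+1)$, $1$, $1$, and $\tau^2>0$, respectively. Gradient descent updates all parameters $\theta$ with learning rate $\eta>0$. Write $J=\partial F/\partial\theta$, taking the ReLU derivative to be zero at zero. The empirical NTK at initialization is $K_0=J_0J_0^\top$.

For a covariance matrix $C$, let $\vartheta_{ij}=\arccos(C_{ij}/\sqrt{C_{ii}C_{jj}})$ and

$$\mathsf k(\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi},\qquad \mathcal R(C)_{ij}=\frac{\sqrt{C_{ii}C_{jj}}}2\,\mathsf k(\vartheta_{ij}),\qquad \mathcal P(C)_{ij}=\frac{\pi-\vartheta_{ij}}{2\pi}.$$

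Set $s_{ij}=v_i^\top v_j$, $T=\mathcal R(2s/(d+1))$, and $C_2=T+\tau^2\mathbf 1\mathbf 1^\top$. The limiting output covariance and NTK are

$$\Sigma=\mathcal R(C_2),\qquad \overline K=\Sigma+\big(\mathbf 1\mathbf 1^\top+T+s\odot\mathcal P(s)\big)\odot\mathcal P(C_2),\tag{1}$$

where $\odot$ is the entrywise product. Both are positive definite (Supplement B). The limiting initial outputs $G_1,\dots,G_M$ of the candidates are independent $N(0,\Sigma)$ vectors.

**Logistic dynamics.** For labels $y\in\{-1,1\}^n$ and margins $u=y\odot F$, the training loss is $\Lambda(u)/n$, where

$$\Lambda(u)=\sum_i\log(1+e^{-u_i}),\qquad p(u)=-\nabla\Lambda(u)=\Big(\frac1{1+e^{u_i}}\Big)_{i=1}^n.$$

Define

$$H=\frac\eta n\operatorname{diag}(y)\,\overline K\operatorname{diag}(y),\qquad \Phi(u)=u+Hp(u),\qquad L_{t,m}=\frac1n\Lambda(\Phi^t(U_m)),\tag{2}$$

with $U_m=y\odot G_m$. At finite width, a candidate's *NTK score* at horizon $k$ is the loss after $k$ iterations of $\Phi$ from its own initial margins. The score may use either $\overline K$ or that candidate's $K_0$.

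**Selection rules.** A rule is any random index $\widehat m\in\{1,\dots,M\}$. Random selection is $\widehat m=1$. The $r$-step trial $\widehat m_r$ minimizes $L_{r,m}$, so $\widehat m_0$ is initial-loss selection. Successive halving discards the worse half of the survivors at prescribed steps. Ties go to the smallest index.

**Compute allocation.** Suppose that a baseline rule $\widehat m$ can afford $b$ updates, and that a more expensive rule leaves only $b-\Delta$. The *break-even overhead* is

$$\Delta_b(\widehat m)=\max\Big\{\Delta\in\{0,\dots,b\}:\ \mathbb E\min_{m\le M}L_{b-\Delta,m}\le\mathbb EL_{b,\widehat m}\Big\}.\tag{3}$$

No rule does better than the minimum in (3). Hence every procedure that spends more than $\Delta_b(\widehat m)$ additional updates on selection loses to the baseline, however accurate its scores. We call $\Delta_b(1)$ the largest possible saving.

## 3 From actual ReLU training to a second-order loss expansion

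The first statement shows that NTK prediction attains the minimum in (3) as width grows.

**Proposition 1 (Width limit).** *Fix the data, $\tau,\eta,M$, and integers $0\le k\le b$. As $w\to\infty$, selecting by either NTK score at horizon $k$ and training for $k$ updates gives expected actual logistic loss converging to $\mathbb E\min_mL_{k,m}$. For random selection, a fixed-length trial, or successive halving with a fixed schedule, the expected actual loss after $b$ updates converges to $\mathbb EL_{b,\widehat m}$.*

Each strict comparison between these limiting losses therefore holds for all sufficiently wide networks. The required width may depend on $b$ and $M$.

The long-horizon behavior is governed by the dual hard-margin SVM. Let

$$q^*=\operatorname*{arg\,min}_{q\ge0}\Big\{\tfrac12q^\top Hq-\mathbf 1^\top q\Big\},\qquad \gamma=Hq^*,\qquad \ell=\mathbf 1^\top q^*.$$

Let $S=\{i:q_i^*>0\}$ be the support set and $N$ its complement. The optimality conditions give $\gamma_i=1$ on $S$ and $\gamma_j\ge1$ on $N$. The dual suboptimality of $q\ge0$ is

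$$g(q)=\tfrac12q^\top Hq-\mathbf 1^\top q+\tfrac\ell2=\tfrac12(q-q^*)^\top H(q-q^*)+\sum_{j\in N}(\gamma_j-1)q_j.\tag{4}$$

**Assumption 1.** The learning rate is stable: $0<\eta\le8n/\|\overline K\|_{\rm op}$. The SVM is nondegenerate: $\gamma_j>1$ for all $j\in N$.

Put $P=\operatorname{diag}(q_S^*)$. The matrix $H_{SS}P$ has positive eigenvalues and satisfies $H_{SS}P\mathbf 1=\mathbf 1$. Let $\mu$ be its smallest eigenvalue after one copy of the eigenvalue $1$ is removed. Define

$$\nu=\min_{j\in N}(\gamma_j-1),\qquad \rho=\min\{2\mu,\nu\},\tag{5}$$

with empty minima equal to $\infty$. These numbers do not depend on $\eta$. Finally, set

$$\psi(t)=\begin{cases}t^{1-\rho},&\rho<1,\\ 1+\log t,&\rho=1,\\ 1,&\rho>1,\end{cases}\qquad\qquad \omega(t)=\begin{cases}t^{-c},&\rho\ne1,\\ 1/\psi(t),&\rho=1.\end{cases}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the data, $\tau$, and $\eta$.

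**Theorem 1 (Head start of an initialization).** *Under Assumption 1, there is a continuous function $\Gamma:\mathbb R^n\to\mathbb R$ such that, for all $u\in\mathbb R^n$ and $t\ge1$,*

$$\Lambda(\Phi^t(u))=\frac\ell t+\frac{\kappa\log t}{t^2}-\frac{\ell\,\psi(t)}{t^2}\big\{\Gamma(u)+\varepsilon_t(u)\big\}.\tag{6}$$

*Here $\kappa=\|q^*\|^2-\ell/2$, $|\Gamma(u)|\le Ce^{C\|u\|}$, and $|\varepsilon_t(u)|\le Ce^{C\|u\|}\omega(t)$. If $\rho\le1$, then $\Gamma$ is nonnegative and unbounded, $\Gamma\circ\Phi=\Gamma$, and*

$$\Gamma(u)=c_\rho\lim_{t\to\infty}t^\rho\,g\big(t\,p(\Phi^t(u))\big),\tag{7}$$

*where $c_\rho=2/(\ell(1-\rho))$ for $\rho<1$ and $c_1=2/\ell$.*

**Proof roadmap.** Nonexpansiveness keeps every trajectory near an explicit logarithmic path. A Lyapunov function then gives polynomial convergence of the weights $t\,p(u_t)$ to $q^*$, with a prefactor that is integrable under Gaussian initialization. A summation identity expresses the loss through the accumulated dual suboptimality. This sum diverges exactly when $\rho\le1$, provided its leading coefficient is nonzero. We finish by constructing initializations with an arbitrarily large coefficient.

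**Remark.** One update changes $\ell/t$ by about $\ell/t^2$, so $\Gamma(u)\psi(t)$ is a head start measured in updates. For $\rho\le1$, consider two initializations with different values of $\Gamma$. By (6) and (7), the one with the larger dual suboptimality eventually has the smaller loss.

## 4 When selection saves a growing number of updates

We begin with squared loss. For real labels $Y$, Anonymous (2027, Theorem 1) obtains the limiting losses $Q_{t,m}=\|A^t(Y-G_m)\|^2/(2n)$, where $A=I-(\eta/n)\overline K$. Define $\Delta_b^{\rm sq}$ by (3) with $Q$ in place of $L$.

**Proposition 2 (Ceiling under squared loss).** *Suppose $0<\|A\|_{\rm op}<1$. For all $b$, $M$, and $Y$,*

$$\Delta_b^{\rm sq}(1)\le\frac{\log(12M^2)}{2\log(1/\|A\|_{\rm op})}.$$

*Let $\Pi$ project onto the eigenvectors of $A$ whose eigenvalues have the largest absolute value, and put $X_m=\|\Pi(Y-G_m)\|^2$. For a fixed rule $\widehat m$ and fixed $\Delta\ge0$, as $k\to\infty$,*

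$$\frac{2n}{\|A\|_{\rm op}^{2k}}\Big(\mathbb EQ_{k+\Delta,\widehat m}-\mathbb E\min_mQ_{k,m}\Big)\longrightarrow\|A\|_{\rm op}^{2\Delta}\,\mathbb EX_{\widehat m}-\mathbb E\min_mX_m.\tag{8}$$

In the two-rate class of Anonymous (2027, Proposition 3), the right side of (8) for $\widehat m_0$ is the quantity called $a_\Delta$ there. That paper proves that prediction wins at long horizons when $a_\Delta>0$. Equation (8) shows that it loses when $a_\Delta<0$.

For logistic loss, define the head start forgone by a rule as

$$D(\widehat m)=\mathbb E\Big[\max_{m\le M}\Gamma(U_m)-\Gamma(U_{\widehat m})\Big].$$

**Theorem 2 (Break-even overhead under logistic loss).** *Under Assumption 1, for all sufficiently large $b$, all $2\le M\le b$, and every rule $\widehat m$,*

$$\big|\Delta_b(\widehat m)-D(\widehat m)\psi(b)\big|\le1+Ce^{C\sqrt{\log M}}\,\psi(b)\,\omega(b).\tag{9}$$

*For every $M\ge2$, the coefficient has the following properties.*

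1. *Every rule satisfies $0\le D(\widehat m)\le Ce^{C\sqrt{\log M}}$.*
2. *If $\rho\le1$, random selection satisfies $D(1)\ge ce^{c\sqrt{\log M}}$.*
3. *If $\rho\le1$, then $D(\widehat m)>0$ for initial-loss selection, every fixed-length trial, and successive halving with any fixed schedule.*
4. *For $r\ge1$, the $r$-step trial satisfies $D(\widehat m_r)\le Ce^{C\sqrt{\log M}}\omega(r)$.*

For fixed $M\ge2$ and any of the baselines in parts 2 and 3, the theorem gives three cases:

| Exponent | Break-even overhead as $b\to\infty$ |
|---|---|
| $\rho<1$ | $(D(\widehat m)+o(1))\,b^{1-\rho}$ |
| $\rho=1$ | $(D(\widehat m)+o(1))\log b$ |
| $\rho>1$ | within $1+o(1)$ of $D(\widehat m)$ |

When $\rho\le1$, prediction eventually repays any fixed scoring cost against each of these baselines. When $\rho>1$, a sufficiently large fixed cost is not repaid at any large budget.

The theorem also covers growing pools. For $\rho<1$, the largest saving over $M\le b$ is $b^{1-\rho}\exp(\Theta(\sqrt{\log b}))$. By part 4, attaining this order does not require prediction to the full horizon. A trial or prediction of length $r=\lfloor b^{(1-\rho)/3}\rfloor$ on $M=r$ candidates suffices, and its $Mr$ steps are negligible beside the saving.

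## 5 Examples

Both examples use the ReLU kernels (1) and allow every stable learning rate.

### 5.1 A threshold in class imbalance

Anonymous (2027) realizes the two-rate class with orthonormal inputs. On the same inputs, the logistic regime is decided by the class sizes.

**Proposition 3.** *Let $d=n\ge3$, $x_i=e_i$, and $\tau\ge1/2$. Suppose the smaller class has $n_-\ge1$ examples. The SVM is nondegenerate, and*

$$\rho=\frac{4n_-+2a}{n+a}\qquad\text{for some }a=a(n,\tau)\in(0,1).$$

*Thus $\rho<1$ if $n_-<n/4$, and $\rho>1$ otherwise.*

For fixed $M\ge2$, a minority fraction of one tenth gives a saving of order $b^{0.6-O(1/n)}$. A minority fraction of one quarter gives a bounded saving.

### 5.2 Low early loss can be worse than no selection

**Theorem 3.** *Fix $\tau>0$ and $\rho_0\in(0,1)$. There are $R>0$ and $\lambda\in(1,2)$ such that the data*

$$(x_1,x_2,x_3)=(R,-R,\lambda R),\qquad y=(1,-1,1),$$

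*with $d=1$, have a nondegenerate SVM with $\rho=\rho_0$ and the following property. For every stable learning rate, every trial length $r\ge0$, and every sufficiently large $M$, there is $c_*>0$ such that*

$$\mathbb EL_{b,\widehat m_r}>\mathbb EL_{b-\lceil c_*b^{1-\rho}\rceil,\,1}\qquad\text{for all sufficiently large }b.\tag{10}$$

*The threshold on $M$ may depend on $r$ and $\eta$.*

On these data, prediction gains order $b^{1-\rho}$ updates over random selection, while the trial loses the same order.

The third point is not a support vector, but its gradient helps to fit the other two. Low early loss favors large initial margins on the support points. The covariance $\Sigma$ extrapolates those margins to the third point more strongly than training does. The selected candidate therefore carries a lasting excess margin there and receives less of the helpful gradient.

## 6 Related work

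**Selection among initializations.** The model, the two NTK predictors, and the equal-budget comparison come from Anonymous (2027). Its theory concerns squared loss and finite overheads, and Proposition 2 shows why those overheads cannot grow with the budget. Successive halving is analyzed by Jamieson and Talwalkar (2016). Dufour et al. (2026) empirically convert differences between seeds into training steps for generative models. Our results concern the kernel limit and do not explain those measurements.

**Gradient descent on separable data.** Soudry et al. (2018) prove that the iterates equal the maximum-margin vector times $\log t$ plus a bounded remainder for almost every separable data set. They also obtain an $O(1/t)$ loss bound and identify the limit of the remainder when the support vectors span the data. Our nondegeneracy condition and logarithmic reference path follow their work.

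Ji and Telgarsky (2021) interpret the normalized gradient weights as dual iterates and relate primal progress to the dual objective. That viewpoint underlies our loss identity. Xiao and Jia (2026) study logistic trajectories from large initializations. Comparing candidates requires the first initialization-dependent term of the loss, together with its sign, nonconstancy, and integrability. To our knowledge, these works do not provide that term or its consequences for selection.

**Wide-network limits and standard tools.** Kernel descriptions of wide-network training are due to Jacot et al. (2018) and Lee et al. (2019). Proposition 1 is a routine adaptation that uses the Jacobian estimates of Anonymous (2027). The ceiling in Proposition 2 rests on elementary Gaussian anti-concentration.

## 7 Conclusion and future work

For fixed data at infinite width, selection saves a bounded number of updates under strictly contracting squared-loss dynamics. Under logistic loss and Assumption 1, the saving is unbounded exactly when $\rho\le1$, and low early loss can be a misleading guide to it.

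The results concern training loss, and width tends to infinity before the budget does. We have not quantified the width needed at a given budget or the budget at which the asymptotics become accurate. Degenerate SVM solutions and test loss also remain open.

---

# Supplement

## A Organization and conventions

Section B proves the width limit, and Section C proves Theorem 1. Section D derives the budget comparisons, and Section E verifies the examples.

Constants may change from line to line. For a trajectory $u_t=\Phi^t(u_0)$, we write $X_t=\mathcal O(a_t)$ when

$$\|X_t\|\le Ce^{C\|u_0\|}a_t\qquad\text{for all }u_0\text{ and }t\ge1.$$

Products of such prefactors have the same form. In Section C, the ordinary symbol $O$ has no dependence on $u_0$.

## B The infinite-width limit

**Positive definiteness.** No two vectors $v_i$ are parallel. The functions $z\mapsto\operatorname{ReLU}(z^\top v_i)$ are therefore nonsmooth on different hyperplanes and are linearly independent. Thus $T\succ0$ and $C_2\succ0$. A vector $Z\sim N(0,C_2)$ has positive density on the positive orthant, so

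$$\Sigma=\mathbb E[\operatorname{ReLU}(Z)\operatorname{ReLU}(Z)^\top]\succ0.$$

The Schur product theorem gives $\overline K\succeq\Sigma$.

**Proof of Proposition 1.** Put

$$\mathcal N(\theta)=1+w^{-1/2}\big(\|W\|_F+\|V\|_{\rm op}+\|\mathbf a\|+\|\mathbf c\|\big).$$

We use three facts from the supplement of Anonymous (2027). None involves the loss function.

- **(F1)** Jointly over candidates, $(F_{0,m},K_{0,m})\Rightarrow(G_m,\overline K)$. Every moment of $\|F_0\|$ and of $\mathcal N(\theta_0)$ is bounded uniformly in $w$ (Theorem 4.1 and Section 3.1 there).
- **(F2)** The supremum of $\|J(\theta)-J_0\|_F$ over $\|\theta-\theta_0\|\le\sqrt{1+\log w}$ tends to zero in probability (equation (11) there).
- **(F3)** For all $\theta$ and $v$, $F(\theta+v)-F(\theta)=\int_0^1J(\theta+sv)v\,ds$ (equation (12) there).

The logistic update is

$$\theta_{t+1}-\theta_t=\frac\eta nJ(\theta_t)^\top\big(y\odot p(y\odot F_t)\big),$$

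which has length at most $C\|J(\theta_t)\|_{\rm op}$. By (F1), (F2), and induction, any fixed number of update segments lies in the ball of (F2) with probability tending to one.

Fact (F3) then shows that the actual margins follow (2) with $H$ replaced at each step by $H+o_{\mathbb P}(1)$. The same holds for both score recursions. Since $\Phi$ is Lipschitz, the actual losses and both scores converge jointly in distribution to the same array $(L_{t,m})$.

For uniform integrability, differentiating the network gives $\|J(\theta)\|_{\rm op}\le C\mathcal N(\theta)^2$ everywhere. Hence $\mathcal N\le C\mathcal N(\theta_t)^2$ along the next update segment, and (F3) gives $\|F_{t+1}-F_t\|\le C\mathcal N(\theta_t)^6$. At a fixed step, $\|F_t\|$ is thus bounded by $\|F_0\|$ plus a polynomial in $\mathcal N(\theta_0)$ that does not depend on $w$. The loss is at most $\log2+\|F_t\|$, so its second moment is bounded uniformly in $w$.

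The actual loss of the score minimizer exceeds the smallest actual loss by at most twice the largest score error. This error tends to zero in probability, so uniform integrability proves the first claim.

Each $\Lambda\circ\Phi^t$ is real analytic and nonconstant, so its level sets are Lebesgue null. Candidates therefore tie with probability zero in the limit. Trials and successive halving are locally constant functions of the loss array away from ties. Continuous mapping and uniform integrability prove the second claim. ∎

## C Proof of Theorem 1

### C.1 A reference path and a scalar recursion

Assumption 1 gives $\|H\|_{\rm op}\le8$, and $0\preceq\nabla^2\Lambda\preceq I/4$. Therefore, with $p=p(u)$,

$$\Lambda(\Phi(u))\le\Lambda(u)-p^\top Hp+\tfrac18\|Hp\|^2\le\Lambda(u).$$

Also, $\Phi(u)-\Phi(u')=(I-HE)(u-u')$ for a diagonal matrix $0\preceq E\preceq I/4$. Since $\|I-H^{1/2}EH^{1/2}\|_{\rm op}\le1$, the map $\Phi$ is nonexpansive in the norm $\|H^{-1/2}\cdot\|$. For any trajectory $(u_t)_{t\ge t_0}$ and any sequence $(\tilde u_t)_{t\ge t_0}$, it follows that

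$$\|u_t-\tilde u_t\|\le C\|u_{t_0}-\tilde u_{t_0}\|+C\sum_{s\ge t_0}\|\Phi(\tilde u_s)-\tilde u_{s+1}\|.\tag{S1}$$

Put $\nu_1=\min\{\nu,1\}$ and define

$$\bar u_{t,i}=\log(t/q_i^*)\quad(i\in S),\qquad \bar u_{t,j}=\gamma_j\log t\quad(j\in N).$$

Then $p(\bar u_t)=q^*/t+O(t^{-1-\nu_1})$ and $\bar u_{t+1}-\bar u_t=Hq^*/t+O(t^{-2})$. The summands in (S1) for this path are $O(s^{-1-\nu_1})$, so

$$\|u_t-\bar u_t\|\le C\|u_{t_0}-\bar u_{t_0}\|+Ct_0^{-\nu_1}.\tag{S2}$$

Taking $t_0=1$ gives $\|u_t-\bar u_t\|\le C(1+\|u_0\|)$ for all $t\ge1$.

We repeatedly use the scalar recursion $\phi_{t+1}=(1-a/t)\phi_t+f_t$, with $a>0$ and $t\ge t_0>2a$. Its homogeneous part has a positive solution $\pi_t=t^{-a}(1+O(1/t))$, and

$$\frac{\phi_t}{\pi_t}=\frac{\phi_{t_0}}{\pi_{t_0}}+\sum_{s=t_0}^{t-1}\frac{f_s}{\pi_{s+1}}.\tag{S3}$$

Suppose that $t_0$ is fixed, $\phi_{t_0}=\mathcal O(1)$, and $f_t=\mathcal O(t^{-1-\beta})$. Formula (S3) has two consequences:

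- $\phi_t=\mathcal O(t^{-\beta'})$ for each $\beta'<\min\{a,\beta\}$. This also holds for nonnegative sequences that satisfy the recursion with $\le$.
- If $\beta>a$, then $t^a\phi_t=\phi_\infty+\mathcal O(t^{-c})$ with $\phi_\infty=\mathcal O(1)$.

### C.2 Convergence of the dual weights

Let $q_t=t\,p(u_t)$ and $z_t=(u_t-\bar u_t)_S$. The bound on $u_t-\bar u_t$ gives

$$q_{t,S}=Pe^{-z_t}+\mathcal O(1/t),\qquad q_{t,N}=\mathcal O(t^{-\nu}),\tag{S4}$$

where the exponential acts entrywise. Using $H_{SS}P\mathbf 1=\mathbf 1$, we obtain

$$z_{t+1}=z_t+\frac1tH_{SS}P(e^{-z_t}-\mathbf 1)+\mathcal O(t^{-1-\nu_1}).\tag{S5}$$

Put $|z|_*=(z^\top H_{SS}^{-1}z)^{1/2}$ and $\mathcal V(z)=\cosh|z|_*-1$, which is a smooth function. We use the scalar inequalities

$$x(1-e^{-x})\ge\frac{x^2}{1+|x|}\quad(x\in\mathbb R),\qquad \cosh x-1\le\frac{2x\sinh x}{1+x}\quad(x\ge0).$$

They give

$$\nabla\mathcal V(z)^\top H_{SS}P(e^{-z}-\mathbf 1)=-\frac{\sinh|z|_*}{|z|_*}\sum_{i\in S}q_i^*z_i(1-e^{-z_i})\le-c\,\mathcal V(z).$$

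On the segment from $z_t$ to $z_{t+1}$, the first two derivatives of $\mathcal V$ are $\mathcal O(1)$. The segment has length $\mathcal O(1/t)$. Taylor's formula therefore yields

$$\mathcal V(z_{t+1})\le(1-c/t)\mathcal V(z_t)+\mathcal O(t^{-1-\nu_1}).$$

Since $\mathcal V(z)\ge|z|_*^2/2$, formula (S3) gives $z_t=\mathcal O(t^{-c})$. The exponent does not depend on $u_0$.

Linearizing (S5) gives

$$z_{t+1}=\Big(I-\frac{H_{SS}P}t\Big)z_t+\mathcal O\Big(\frac{\|z_t\|^2}t+t^{-1-\nu_1}\Big).\tag{S6}$$

The prefactor in (S6) depends on the trajectory only through a bound on $\|u_t-\bar u_t\|$.

The matrix $H_{SS}P$ is self-adjoint for $\langle z,z'\rangle_P=z^\top Pz'$, with smallest eigenvalue $\min\{\mu,1\}$. Apply (S3) in an eigenbasis. A bound $z_t=\mathcal O(t^{-\beta})$ then improves to every exponent below $\min\{2\beta,\mu,\nu,1\}$. After finitely many repetitions, (S4) gives

$$\|z_t\|+\|q_t-q^*\|=\mathcal O(t^{-\beta})\qquad\text{for each }\beta<\min\{\mu,\nu,1\}.\tag{S7}$$

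### C.3 The dual suboptimality

Write $g_t=g(q_t)$. If $\rho>1$, then (4), (S4), and (S7) give

$$g_t=\mathcal O(t^{-1-c}).\tag{S8}$$

Now suppose $\rho\le1$. For $j\in N$, the increments of $u_{t,j}-\gamma_j\log t$ are

$$t^{-1}\big(H(q_t-q^*)\big)_j+O(t^{-2})=\mathcal O(t^{-1-c}).$$

This sequence therefore has a limit $\zeta_j$, with $|\zeta_j|\le C(1+\|u_0\|)$, and

$$t^{\gamma_j-1}q_{t,j}=e^{-\zeta_j}+\mathcal O(t^{-c}).$$

This determines the sum in (4). If $\nu<2\mu$, the quadratic term in (4) is $\mathcal O(t^{-\rho-c})$ by (S7).

If instead $\rho=2\mu$, then $\mu\le1/2$ and $\nu_1\ge2\mu$. Take $\beta=3\mu/4$ in (S7). The remainder in (S6) becomes $\mathcal O(t^{-1-3\mu/2})$. By (S3),

$$t^\mu z_t=\xi+\mathcal O(t^{-c})$$

for a vector $\xi=\mathcal O(1)$ in the $\mu$-eigenspace of $H_{SS}P$. By (S4), the quadratic term in (4) equals $\frac\mu2\|\xi\|_P^2\,t^{-2\mu}+\mathcal O(t^{-2\mu-c})$.

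Set $\xi=0$ when $\nu<2\mu$. In both cases,

$$g_t=g_\infty t^{-\rho}+\mathcal O(t^{-\rho-c}),\qquad g_\infty=\frac\rho4\|\xi\|_P^2+\rho\sum_{j\in N:\ \gamma_j=1+\rho}e^{-\zeta_j}.\tag{S9}$$

### C.4 From dual suboptimality to loss

Write $\Lambda_t=\Lambda(u_t)$. The third derivative of $\log(1+e^{-x})$ is at most $1/(1+e^x)$ in absolute value, and all updates have bounded length. Taylor's formula gives

$$\Lambda_{t+1}=\Lambda_t-\frac{q_t^\top Hq_t}{t^2}+\frac1{2t^3}\sum_iq_{t,i}(Hq_t)_i^2+\mathcal O(t^{-4}).$$

The sum equals $\ell+\mathcal O(t^{-c})$ by (S7). Next, $\Lambda_t=-\sum_i\log(1-q_{t,i}/t)$ and $(1-q_{t,i}/t)^{-1}=1+e^{-u_{t,i}}=\mathcal O(1)$. Expanding the logarithm gives

$$\mathbf 1^\top q_t=t\Lambda_t-\frac{\|q^*\|^2}{2t}+\mathcal O(t^{-1-c}).$$

By (4), $q_t^\top Hq_t=2\,\mathbf 1^\top q_t-\ell+2g_t$. Substitution yields

$$\Lambda_{t+1}=\Big(1-\frac2t\Big)\Lambda_t+\frac{\ell-2g_t}{t^2}+\frac{\|q^*\|^2+\ell/2}{t^3}+\mathcal O(t^{-3-c}).$$

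Multiply by $t(t-1)$ and use $g_t=\mathcal O(t^{-c})$:

$$t(t-1)\Lambda_{t+1}-(t-1)(t-2)\Lambda_t=\ell-2g_t+\frac\kappa t+\mathcal O(t^{-1-c}).$$

We sum this identity and use $t^2\Lambda_t-(t-1)(t-2)\Lambda_t=3\ell+\mathcal O(t^{-c})$. For some $B(u_0)=\mathcal O(1)$,

$$t^2\Lambda_t=\ell t+\kappa\log t-2\sum_{s=1}^{t-1}g_s+B(u_0)+\mathcal O(t^{-c}).\tag{S10}$$

For $\rho\le1$, inserting (S9) proves (6) and (7) with $\Gamma=c_\rho g_\infty$. For $\rho>1$, inserting (S8) proves (6) with $\Gamma=(2\sum_{s\ge1}g_s-B)/\ell$.

By (6), $\Gamma$ is a locally uniform limit of continuous functions, so it is continuous. If $\rho\le1$, replacing $t$ by $t+1$ changes the right side of (6) by $o(\psi(t)/t^2)$. Hence $\Gamma\circ\Phi=\Gamma$.

### C.5 Initializations with a large head start

The next lemma shows that $\Gamma$ is unbounded and completes the proof of Theorem 1.

**Lemma C.1.** *Suppose $\rho\le1$. For every sufficiently large integer $t_0$, there is a ball on which $\Gamma\ge ct_0^\rho$. Its radius is independent of $t_0$, and its center has norm at most $C\log t_0$.*

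**Proof.** We index trajectories from $t_0$. Shifting the index changes $\bar u_t$ by $O(t_0/t)$, so it does not alter the limits $\zeta_j$ and $\xi$.

*Case $\rho=\nu$.* Obtain $\tilde u_t$ from $\bar u_t$ by subtracting $\nu\log t_0$ from each coordinate in $N$. The summands in (S1) are at most $C(s^{-2}+t_0^\nu s^{-1-\nu})$, so their sum is at most $C$. Every trajectory that starts within distance $1$ of $\tilde u_{t_0}$ therefore satisfies $\zeta_j\le-\nu\log t_0+C$ for $j\in N$. Equation (S9) gives the claim.

*Case $\rho=2\mu<\nu$.* Take $v$ with $H_{SS}Pv=\mu v$ and $\|v\|_P=1$, and extend it by zero on $N$. Let $\epsilon>0$ be small, and let $t_0$ be large with $t_0^{-\nu_1}\le\epsilon^2$. Start within distance $\epsilon^2$ of $\bar u_{t_0}+\epsilon v$.

By (S2), $\|u_t-\bar u_t\|\le C\epsilon$ for all $t\ge t_0$. Thus (S6) holds with a constant independent of $\epsilon$ and $t_0$. For small $\epsilon$ it gives

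$$\|z_{t+1}\|_P\le\Big(1-\frac{3\mu}{4t}\Big)\|z_t\|_P+\frac{C\epsilon^2}t\Big(\frac{t_0}t\Big)^{3\mu/2}.$$

By (S3), $\|z_t\|_P\le C\epsilon(t_0/t)^{3\mu/4}$. The entire remainder in (S6) is therefore at most $C\epsilon^2t^{-1}(t_0/t)^{3\mu/2}$. Applying (S3) to $\langle v,z_t\rangle_P$ with $a=\mu$ gives

$$\langle v,\xi\rangle_P\ge t_0^\mu(c\epsilon-C\epsilon^2).$$

Fix $\epsilon$ so that the bracket is positive, and use (S9). ∎

## D Comparisons under a fixed compute budget

### D.1 Proof of Proposition 2

Let $Z$ be a nonconstant Gaussian variable with $\mathbb EZ^2=1$ and standard deviation $\sigma$. We claim that its density is at most $1$ on $[-1/2,1/2]$. For $\sigma\ge1/2$ this is immediate. For $\sigma<1/2$, the mean lies at distance at least $\delta=(\sqrt3-1)/2$ from the interval, and the density there is at most $1/(\delta\sqrt{2\pi e})<1$.

For $M$ copies of $Z$, a union bound gives

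$$\mathbb E\min_mZ_m^2\ge\int_0^{1/(2M)}2x(1-2Mx)\,dx=\frac1{12M^2}.$$

By scaling, $\mathbb E\min_mZ_m^2\ge\mathbb EZ^2/(12M^2)$ for every Gaussian variable, including constants. Apply this to each coordinate of $A^k(Y-G_m)$. The minimum of a sum is at least the sum of the minima, so

$$\mathbb E\min_mQ_{k,m}\ge\frac{\mathbb EQ_{k,1}}{12M^2}>0.$$

On the other hand, $\mathbb EQ_{k+\Delta,1}\le\|A\|_{\rm op}^{2\Delta}\mathbb EQ_{k,1}$. Breaking even thus requires $\|A\|_{\rm op}^{2\Delta}\ge1/(12M^2)$, which is the stated ceiling.

Finally, $2n\|A\|_{\rm op}^{-2k}Q_{k,m}\to X_m$, and this sequence is bounded by $\|Y-G_m\|^2$. Dominated convergence gives (8). ∎

### D.2 Proof of Theorem 2

**Parts 1 and 4.** Let $Z_M=\mathbb E\max_mCe^{C\|U_m\|}$, with $C\ge1$ from Theorem 1. For $s\ge1$, Jensen's inequality and Gaussian moment bounds give

$$Z_M\le C\big(M\,\mathbb Ee^{sC\|U_1\|}\big)^{1/s}\le C\exp\big(s^{-1}\log M+C's\big).$$

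Taking $s=1+\sqrt{\log M}$ gives $1\le Z_M\le Ce^{C\sqrt{\log M}}$. Since $D(\widehat m)\le2Z_M$, part 1 follows.

By (6), $\widehat m_r$ maximizes $\Gamma(U_m)+\varepsilon_r(U_m)$. Hence $D(\widehat m_r)\le2Z_M\omega(r)$, which proves part 4.

**Estimate (9).** Consider integers $0\le\Delta\le4Z_M\psi(b)$ and put $k=b-\Delta$. For $M\le b$ we have $Z_M=b^{o(1)}$, so $\Delta/b\le b^{-c}$ for large $b$. Moreover,

$$b^2\Big(\frac1k-\frac1b\Big)=\Delta+O\Big(\frac{\Delta^2}b\Big),\qquad \frac{b^2\log k}{k^2}-\log b=O\Big(\frac{\Delta\log b}b\Big),$$

and $b^2\psi(k)/k^2=\psi(b)(1+O(\Delta/b))$. After decreasing the exponent in $\omega$ if necessary, (6) gives, uniformly over pairs of rules,

$$\frac{nb^2}\ell\big(\mathbb EL_{k,\widehat m'}-\mathbb EL_{b,\widehat m}\big)=\Delta-\psi(b)\,\mathbb E\big[\Gamma(U_{\widehat m'})-\Gamma(U_{\widehat m})\big]+O\big(Z_M\psi(b)\omega(b)\big).\tag{S11}$$

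Take $\widehat m'=\widehat m_k$, which attains $\min_mL_{k,m}$. By the bound on $D(\widehat m_k)$, the right side becomes

$$\Delta-D(\widehat m)\psi(b)+O\big(Z_M\psi(b)\omega(b)\big).$$

The left side is nonpositive at $\Delta=0$. It is nondecreasing on $\{0,\dots,b\}$ because losses do not increase along trajectories. Since $D(\widehat m)\le2Z_M$, it becomes positive within the range considered. Locating that sign change and rounding to an integer proves (9).

**Part 3.** Let $r$ be the last step at which the rule compares losses. By Theorem 1, there are $u,u'$ with $\Gamma(u)<\Gamma(u')$. Replacing $u$ by a late iterate preserves $\Gamma(u)$ and ensures $\Lambda(u)<\Lambda(\Phi^r(u'))$. Both strict inequalities persist on small neighborhoods of $u$ and $u'$.

Because $\Sigma\succ0$, with positive probability candidate 1 lies near $u'$ and all other candidates lie near $u$. On this event, candidate 1 has the largest loss at every step from $0$ to $r$, so the rule discards it. It also has the strictly largest value of $\Gamma$. Hence $D(\widehat m)>0$.

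**Part 2.** The quantity $D(1)=\mathbb E\max_m\Gamma(U_m)-\mathbb E\Gamma(U_1)$ is positive for every $M\ge2$, since $\Gamma$ is continuous and nonconstant. It remains to treat large $M$.

The ball in Lemma C.1 has Gaussian probability at least $\exp(-C\log^2t_0)$. This is at least $1/M$ when $t_0=\lfloor e^{c\sqrt{\log M}}\rfloor$ with $c$ small. Some candidate then lies in the ball with probability at least $1-e^{-1}$. Since $\Gamma\ge0$,

$$D(1)\ge c\,t_0^\rho-\mathbb E\Gamma(U_1),$$

which proves part 2. ∎

## E Verification of the examples

### E.1 Proof of Proposition 3

The matrix $T$ has diagonal entries $T_{11}=2/(n+1)\le1/2$. Its off-diagonal entries are $T_{12}=\mathsf k(\pi/3)T_{11}\ge0.6\,T_{11}$. Since $\tau\ge1/2$, the off-diagonal correlation of $C_2$ is at least

$$1-\frac{0.4\,T_{11}}{T_{11}+\tau^2}\ge\frac{11}{15}>\frac1{\sqrt2}.$$

Thus $\mathcal P(C_2)_{12}\ge3/8$. The inequality $\mathsf k(\vartheta)\ge\cos\vartheta$ gives $\Sigma_{12}\ge0.7\,\Sigma_{11}$, and $\Sigma_{11}\ge T_{11}/2$. By (1),

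$$\overline K_{11}=\Sigma_{11}+1+\tfrac12T_{11},\qquad \overline K_{12}=\Sigma_{12}+\big(\tfrac43+T_{12}\big)\mathcal P(C_2)_{12}.$$

Therefore $2\overline K_{12}\ge\Sigma_{11}+1+0.65\,T_{11}>\overline K_{11}$. Together with $\overline K\succ0$, this gives

$$a:=\overline K_{11}/\overline K_{12}-1\in(0,1).$$

The exponent is unchanged by scaling $H$, so take $H=aI+yy^\top$. We may assume that the positive class is the larger one. Its size is $n_+=n-n_-\ge2$. Put $\beta=(n_+-n_-)/(n+a)\in[0,1)$. The vector $(\mathbf 1-\beta y)/a$ is positive and solves $Hq=\mathbf 1$, so it equals $q^*$ and $N$ is empty.

Now $HP=\operatorname{diag}(\mathbf 1-\beta y)+yy^\top P$. Zero-sum vectors supported on the positive class have eigenvalue $1-\beta$. Those supported on the negative class have eigenvalue $1+\beta$. On the two-dimensional space of class-constant vectors the trace is $2+y^\top Py$, so the eigenvalues there are $1$ and $1+y^\top Py$.

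Hence $\mu=1-\beta$, which gives the formula for $\rho$. The sign of $\rho-1$ is the sign of $a-(n-4n_-)$, and $n-4n_-$ is an integer. ∎

### E.2 Proof of Theorem 3

**Kernel calculation.** Let $\epsilon=1/R$ and $\beta=1-1/\lambda$. The following estimates hold as $R\to\infty$, uniformly for $\lambda$ in compact subsets of $(1,2)$. Up to $O(\epsilon^3)$, the angles between the vectors $v_i$ are

$$\vartheta_{12}=\pi-2\epsilon,\qquad \vartheta_{23}=\pi-(2-\beta)\epsilon,\qquad \vartheta_{13}=\beta\epsilon.$$

For small $\vartheta$, we have $\mathsf k(\vartheta)=1+O(\vartheta^2)$ and $\mathsf k(\pi-\vartheta)=O(\vartheta^3)$. The angles of $C_2$ are therefore $\pi/2+O(\epsilon^2)$ for the pairs $(1,2)$ and $(2,3)$. For the pair $(1,3)$, the angle is some $\vartheta'\in[0,C\epsilon]$.

Substitution in (1) gives these entries, in units of $R^2/4$ and with errors $O(\epsilon^2)$:

| Entry | $\Sigma$ | $\overline K$ |
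|---|---|---|
| $(1,1)$ and $(2,2)$ | $1$ | $3$ |
| $(1,2)$ | $1/\pi$ | $(1-\epsilon)/\pi$ |
| $(1,3)$ | $\lambda$ | $\lambda\{3-(\beta\epsilon+2\vartheta')/\pi\}$ |
| $(2,3)$ | $\lambda/\pi$ | $\lambda(1-\epsilon+\beta\epsilon/2)/\pi$ |

Let $\widetilde\Sigma$ and $\widetilde K$ be these rescaled matrices with entries multiplied by $y_iy_j$. Put $S=\{1,2\}$, which we verify below to be the support set, and define

$$h=\widetilde K_{SS}^{-1}\widetilde K_{S3}=H_{SS}^{-1}H_{S3},\qquad h'=\widetilde\Sigma_{SS}^{-1}\widetilde\Sigma_{S3}.$$

The table gives $h'=\lambda e_1+O(\epsilon^2)$ and

$$h=\lambda e_1-\frac\lambda\pi\,\widetilde K_{SS}^{-1}\begin{pmatrix}\beta\epsilon+2\vartheta'\\ \beta\epsilon/2\end{pmatrix}+O(\epsilon^2).$$

The matrix $\widetilde K_{SS}$ converges to a matrix with diagonal entries $3$ and off-diagonal entries $-1/\pi$. The inverse of this limit has positive entries. Hence both coordinates of $h'-h$ are positive for large $R$.

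The vector $q=(H_{SS}^{-1}\mathbf 1,0)$ is positive on $S$ and satisfies

$$(Hq)_3=\mathbf 1^\top h=\lambda+O(\epsilon)>1.$$

It is therefore the SVM solution, and it is nondegenerate. By symmetry $\overline K_{11}=\overline K_{22}$, so

$$\mu=\frac{\overline K_{11}+\overline K_{12}}{\overline K_{11}-\overline K_{12}}>1.$$

Thus $\rho=\mathbf 1^\top h-1=\lambda-1+O(\epsilon)$. Fix a large $R$ and use continuity in $\lambda$ to obtain $\rho=\rho_0$.

**An upper bound on the head start.** Fix a stable learning rate. Along any trajectory, the increment of $u_{t,3}-h^\top u_{t,S}$ is

$$\big(H_{33}-H_{3S}H_{SS}^{-1}H_{S3}\big)\,p_3(u_t)\ge0.$$

By Section C, this sequence converges to $\zeta_3+h^\top\log q_S^*$. Since $\Gamma=c_\rho\,\rho\,e^{-\zeta_3}$, we obtain $\Gamma(u)\le C\exp(-u_3+h^\top u_S)$.

Gaussian regression gives $U_{m,3}=h'^\top U_{m,S}+\chi_m$, where $\chi_m$ is Gaussian and independent of $U_{m,S}$. Consequently,

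$$\Gamma(U_m)\le Ce^{-\chi_m}\exp\big(-(h'-h)^\top U_{m,S}\big).\tag{S12}$$

**Monotonicity of the trial score.** Fix $r$, allow constants to depend on it, and put $\Lambda^{(r)}=\Lambda\circ\Phi^r$. The first $r$ updates move $u$ by a bounded amount. They therefore change $\Lambda$ and each $p_i$ by at most constant factors.

The chain rule and induction give $\partial_{u_3}\Phi^r(u)=e_3+O(p_3(u))$. Since $\|p\|\le\Lambda$,

$$\partial_{u_3}\Lambda^{(r)}(u)=-p_3(\Phi^r(u))+O\big(p_3(u)\Lambda(u)\big).$$

There is thus $\delta>0$ such that this derivative is negative wherever $\Lambda^{(r)}(u)\le\delta$.

**The selected head start.** Let $\mathcal E_m=\{\widehat m_r=m,\ \Lambda^{(r)}(U_m)\le\delta\}$. Condition on $U_{m,S}$ and on all other candidates. By the preceding step, the indicator of $\mathcal E_m$ is nondecreasing in $\chi_m$. Its conditional covariance with the decreasing function $e^{-\chi_m}$ is therefore nonpositive.

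Apply this to (S12) and sum over $m$. On the complement of $\bigcup_m\mathcal E_m$, use the Cauchy–Schwarz inequality. We obtain

$$\mathbb E\Gamma(U_{\widehat m_r})\le C\,\mathbb E\exp\big(-(h'-h)^\top U_{\widehat m_r,S}\big)+\big(M\,\mathbb E\Gamma(U_1)^2\big)^{1/2}\,\mathbb P\big(\Lambda^{(r)}(U_1)>\delta\big)^{M/2}.$$

The second term tends to zero as $M\to\infty$, because the probability in it is less than one.

For the first term, take nested pools. Full Gaussian support gives

$$\Lambda(U_{\widehat m_r})\le C\min_{m\le M}\Lambda(U_m)\longrightarrow0\qquad\text{almost surely}.$$

Every coordinate of $U_{\widehat m_r}$ therefore tends to $+\infty$. Since $h'-h$ has positive coordinates, the integrand tends to zero. The inequality $-u_i\le\Lambda(u)$ bounds it by the integrable variable $e^{C\Lambda(U_1)}$. Dominated convergence gives $\mathbb E\Gamma(U_{\widehat m_r})\to0$.

On the other hand, $\mathbb E\Gamma(U_1)>0$. For every sufficiently large $M$ we may thus choose

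$$0<c_*<\mathbb E\Gamma(U_1)-\mathbb E\Gamma(U_{\widehat m_r}).$$

Apply (S11) with $\widehat m'=1$, $\widehat m=\widehat m_r$, and $\Delta=\lceil c_*b^{1-\rho}\rceil$. Its right side is negative for all large $b$, which proves (10). ∎
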